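# THE PROBABILITY OF AN ACCURATE EMPIRICAL ESTIMATE IN STOCHASTIC PROGRAMS WITH SECOND ORDER STOCHASTIC DOMINANCE CONSTRAINTS AND HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex stochastic programs in which a portfolio must dominate a benchmark in the second order sense. The returns are multivariate regularly varying with index $\nu>2$ and a polynomial remainder. We assume a weighted Slater condition, a growth condition, and that the constraint binds nondegenerately in the far left tail. We prove that the empirical optimal value lies within $\delta$ of the true one with probability $\delta^{2\theta+o(1)}$ as $\delta\to0$, uniformly over all sample sizes exceeding a suitable power of $1/\delta$. Thus further data do not improve this exponent.

The number $\theta$ is the persistence exponent of an explicit Gaussian process. For every tail dependence it lies between $(1/2-1/\nu)/(2\sqrt3)$ and $1/2-1/\nu$. It equals $1/12$ if $\nu=3$ and the losses of the optimal portfolio and the benchmark are asymptotically independent. We also find the exponent when the constraints are cut off far in the left tail. Under an additional strict dominance assumption, this identifies the best power-law cut-off. For $1<\nu<2$, which covers independent symmetric stable assets, the optimal portfolio remains empirically feasible with probability bounded away from zero.

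*Mathematics Subject Classification.* Primary 90C15; Secondary 60G15, 60G70.

*Key words and phrases.* Second order stochastic dominance constraints; empirical estimates; heavy tails; crossing; persistence exponent.

## 1. Introduction

Let $\xi$ be a random vector in $\mathbb R^s$, defined on $(\Omega,\mathcal S,P)$, with distribution function $F$ and finite mean. Let $X\subset\mathbb R^s$ be nonempty, compact and convex, let $y\in\mathbb R^s$ be a benchmark, and let $g_0$ be a cost function. Write $F^{(2)}_U(t)=\mathsf E(t-U)^+$ for an integrable random variable $U$. The problem is to find
$$\varphi=\inf\{\mathsf E g_0(x,\xi):x\in X_F\},\tag{1}$$
where
$$X_F=\{x\in X:F^{(2)}_{x^\top\xi}(t)\le F^{(2)}_{y^\top\xi}(t)\text{ for all }t\in\mathbb R\}.\tag{2}$$

Let $F^N$ be the empirical distribution function of independent copies $\xi^1,\dots,\xi^N$ of $\xi$. For $a\in[-\infty,-1]$, define $X_{F^N}(a)$ by replacing $F$ with $F^N$ in (2) and keeping only the levels $t\ge a$. The empirical estimate of $\varphi$ is
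$$\varphi_N(a)=\inf\{\mathsf E_{F^N}g_0(x,\xi):x\in X_{F^N}(a)\},\tag{3}$$
with $\inf\emptyset=+\infty$. We write $\varphi_N=\varphi_N(-\infty)$ for the unrelaxed estimate.

Problem (1) goes back to Dentcheva and Ruszczyński [6]. Known convergence results relax the constraints by a tolerance or restrict them to a compact interval; see [8], [11], [12]. The difficulty of verifying dominance in the tails is also known in statistics [4].

Kaňková and Omelchenko [10] asked how $\varphi_N$ behaves under heavy tails. Their Theorem 5 gives the rate $N^{-\gamma}$ for $\gamma<1/2-1/r$ when the $r$th moments are finite. It assumes, however, that (2) remains feasible when tightened by a positive constant. This never happens, since both sides of the inequality vanish as $t\to-\infty$. They also pointed out two obstacles: the curves in (2) may cross, and there is no rule for choosing the interval in the relaxed problem.

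The aim of this paper is to determine the effect of these obstacles on the optimal value. Suppose that the tails are regularly varying with index $\nu>2$ and that the constraint binds in the far tail, in the sense of Assumptions A.1–A.4 below. We prove that
$$P\{|\varphi_N-\varphi|\le\delta\}=\delta^{2\theta+o(1)},\qquad\delta\to0,\tag{4}$$
uniformly over all $N$ exceeding a suitable power of $1/\delta$. The exponent satisfies
$$\frac1{2\sqrt3}\Big(\frac12-\frac1\nu\Big)\le\theta\le\frac12-\frac1\nu .$$
In particular, $\varphi_N$ is inconsistent, and for small $\gamma>0$ the accuracy $N^{-\gamma}$ is attained only with probability $N^{-2\theta\gamma+o(1)}$. A sufficiently remote cut-off $a$ replaces $\delta^{2\theta}$ in (4) by $\min\{1,\delta^2\max(1,N|a|^{-\nu})\}^\theta$. To our knowledge, the order of these probabilities has not been determined before.

The reason for (4) is as follows. At a level exceeded by about $k$ observed losses, the empirical constraint has relative noise $k^{-1/2}$. A $\delta$-optimal portfolio has relative slack of order at most $\delta$ in the far tail. Hence the noise must keep one sign for $1\ll k\ll\delta^{-2}$, and on the scale $\log k$ it is nearly a stationary Gaussian process.

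A link between dominance and persistence was observed for random probability vectors in [3] and used in [9] to obtain a polynomial upper bound. We also borrow the block comparison of [5], and the combination of Gaussian coupling and change of drift from [1].

Section 2 contains the assumptions and auxiliary assertions. Section 3 proves the main theorem and treats infinite variance. Section 4 analyses the exponent, the choice of $a$ and portfolio examples. Section 5 concludes.

## 2. Some Definitions and Auxiliary Assertions

The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line. It is convenient to use the loss level $u=-t$. Put $v=\max(1,u)$ and
$$h(x,u,z)=(-y^\top z-u)^+-(-x^\top z-u)^+,\qquad D(x,u)=\mathsf Eh(x,u,\xi),\qquad f(x)=\mathsf Eg_0(x,\xi).$$
Let $D_N$ and $f_N$ be the corresponding sample means. Then $x\in X$ belongs to $X_F$ if and only if $D(x,\cdot)\ge0$. It belongs to $X_{F^N}(a)$ if and only if $D_N(x,u)\ge0$ for all $u\le|a|$.

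We use the following assumptions, in which $c_0>0$ is a constant.

- **A.1** For some $\nu>1$ and a nonzero measure $\Lambda$ on $\mathbb R^s\setminus\{0\}$, the measures $t^\nu P\{\xi/t\in\cdot\}$ converge weakly to $\Lambda$, as $t\to\infty$, outside every ball around the origin (see [13]). Moreover, with $\chi(x)=\int(-x^\top z-1)^+\Lambda(dz)$ and some $\rho>0$,
$$F^{(2)}_{x^\top\xi}(-u)=u^{1-\nu}\big(\chi(x)+O(u^{-\rho})\big)\quad\text{uniformly in }u\ge1,\ x\in X\cup\{y\}.$$
- **A.2** The function $g_0(\cdot,z)$ is convex on $X$. Its absolute value and its Lipschitz constant are at most $C(1+|z|)$.
- **A.3** There is $x^\circ\in X$ with $D(x^\circ,u)\ge c_0v^{1-\nu}$ for all $u\in\mathbb R$.
- **A.4** Put $e(x)=\chi(y)-\chi(x)$. Problem (1) has a solution $x^*$ with $e(x^*)=0$ and $\Lambda\{z:(-x^{*\top}z)^+\ne(-y^\top z)^+\}>0$. For some $p\ge1$,
$$f(x)-\varphi\ge c_0\big(|x-x^*|^p+e(x)\big),\qquad x\in X_F.$$

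Assumption A.3 is Slater's condition with the weight that the tails require. Assumption A.4 is a growth condition, together with the requirement that the constraint at $t=-\infty$ be active and have a positive price. Constraints at finite levels may be active too. Only Theorem 4 needs the further assumption

- **A.5** $D(x^*,u)\ge c_0v^{1-\nu-\rho}$ for all $u\in\mathbb R$, and $f(x^+)<\varphi$ for some $x^+\in X$.

Section 4.3 verifies all five assumptions for Student and stable portfolios. From now on A.1–A.4 are in force.

Let $R_0\ge1$ bound $|x|$ on $X\cup\{y\}$. The function $h$ is concave in $x$, satisfies $|h|\le2R_0|z|$, and has the weak sign of $(x-y)^\top z$. It vanishes for $u\ge R_0|z|$ and is constant in $u$ for $u\le-R_0|z|$. Furthermore,
$$|h(x,u,z)-h(x',u',z)|\le\big(|x-x'||z|+|u-u'|\big)\mathbf 1\{R_0|z|>\min(u,u')\}.\tag{5}$$
By A.1, $\Lambda(tA)=t^{-\nu}\Lambda(A)$, the function $e$ is Lipschitz on $X$, and
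$$\mathsf E[|\xi|^j;|\xi|>t]\le Ct^{j-\nu}\quad(t>0,\ 0\le j<\nu),\tag{6}$$
$$D(x,u)=v^{1-\nu}\big(e(x)+O(v^{-\rho})\big)\quad(x\in X,\ u\in\mathbb R).\tag{7}$$
In particular, $e\ge0$ on $X_F$.

For the rest of this section let $\nu>2$, and put
$$\kappa=\frac12-\frac1\nu,\qquad\gamma^*=\frac{\rho}{\nu+2\rho}.$$
Let $\ell_-(z)$ and $\ell_+(z)$ be the smaller and the larger of $-x^{*\top}z$ and $-y^\top z$. The function
$$q(w)=\Lambda\{\ell_-\le1/w,\ \ell_+>1\},\qquad w>1,$$
is bounded and nonincreasing. By A.4 and homogeneity it is not identically zero. Let $W$ have density $w^{-\nu}q(w)/J$ on $(1,\infty)$, where $J$ is the normalizing constant, and define
$$r(\tau)=\tfrac12e^{-\kappa|\tau|}\Big(1+\mathsf E\min(e^{|\tau|/\nu},W)^{\nu-2}\Big).\tag{8}$$

This is a correlation function. Indeed, $|h(x^*,u,z)|=\int_u^\infty\mathbf 1\{\ell_-\le t<\ell_+\}\,dt$, and $\Lambda\{\ell_-\le t',\ell_+>t\}=t^{-\nu}q(t/t')$ for $0<t'<t$. For $u\ge u'>0$, Fubini's theorem therefore gives
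$$\int h(x^*,u,z)h(x^*,u',z)\Lambda(dz)=\frac{2Ju^{2-\nu}}{\nu-2}+\int_1^\infty w^{-\nu}q(w)\int_{\max(u',u/w)}^ut^{1-\nu}\,dt\,dw.$$
Evaluating the inner integral, we obtain
$$\int h(x^*,u,z)h(x^*,u',z)\Lambda(dz)=\frac{2J}{\nu-2}(uu')^{1-\nu/2}\,r\big(\nu\log(u/u')\big).\tag{9}$$

We recall two known results.

**Proposition 1** ([15]). *Let $G,G'$ be centred Gaussian vectors with equal variances, and let every covariance of $G$ be at most the corresponding covariance of $G'$. Then $P\{\min G\ge t\}\le P\{\min G'\ge t\}$ for all $t$.*

The inequality extends to continuous processes by approximation on grids.

**Proposition 2** ([16]). *Let $U$ be a sum of independent centred vectors in $\mathbb R^d$ with norms at most $b$, and let $G$ be centred Gaussian with the same covariance. For every Borel set $A$, with $t$-neighbourhood $A^t$,*
$$P\{U\in A\}\le P\{G\in A^t\}+Cd^{5/2}\exp\big(-t/(Cd^{5/2}b)\big),$$
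*where $C$ is absolute. The same holds with $U$ and $G$ interchanged.*

Let $Z$ be the centred stationary Gaussian process with correlation $r$. Since $r(\tau)\ge e^{-\kappa|\tau|}$, it has continuous paths. Put $\Pi(L,t)=P\{\min_{[0,L]}Z\ge t\}$. By Proposition 1, $\Pi(\cdot,0)$ is supermultiplicative, so the *persistence exponent*
$$\theta=-\lim_{L\to\infty}L^{-1}\log\Pi(L,0)\tag{10}$$
exists. The Ornstein–Uhlenbeck process with correlation $e^{-\kappa|\tau|}$ stays positive on $[0,L]$ with probability $\pi^{-1}\arcsin e^{-\kappa L}$. Proposition 1 therefore gives
$$\theta\le\kappa.\tag{11}$$

The first lemma is a variant of the continuity theorem in [5].

**Lemma 1.** *Let $G_n$ be centred continuous Gaussian processes on intervals of lengths $T_n\to\infty$, with covariances $K_n$ satisfying*
$$0\le K_n(\tau,\tau')\le Ce^{-\kappa|\tau-\tau'|},\qquad\mathsf E(G_n(\tau)-G_n(\tau'))^2\le C(\tau-\tau')^2.$$
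*Suppose that $K_n(\tau,\tau')-r(\tau-\tau')\to0$ uniformly on $|\tau-\tau'|\le L$, for every $L$. Then, for every real sequence $t_n\to0$,*
$$P\{\min G_n\ge t_n\}=\exp(-\theta T_n+o(T_n)).$$

*Proof.* By Kolmogorov's criterion, the restriction of $G_n$ to any sequence of blocks of length $L$ converges weakly, after translation, to $Z$ on $[0,L]$. The variances tend to one uniformly, so we may normalize them to one.

The process $Z$ is the sum of $r(\tau)Z(0)$ and a process independent of $Z(0)$. Since $r>0$, the variable $\min_{[0,L]}Z$ has no atoms. Hence the probability that $G_n\ge t+o(1)$ on a block tends to $\Pi(L,t)$, uniformly over the blocks.

Comparison with independent blocks gives the lower bound $(\Pi(L,0)-o(1))^{\lceil T_n/L\rceil}$. Letting $L\to\infty$ proves the required lower estimate.

For the upper estimate, take $m=\lfloor T_n/(L+\sqrt L)\rfloor$ blocks of length $L$ separated by gaps of length $\sqrt L$. For large $L$, correlations between blocks $i\ne j$ are at most $\omega^22^{-|i-j|}$, where $\omega^2=2Ce^{-\kappa\sqrt L}$. By Proposition 1 we may replace $G_n$ on block $j$ by
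$$\sqrt{1-\omega^2}\,G_n^{(j)}+\omega V_j .$$
Here the $G_n^{(j)}$ are independent copies of $G_n$, and $V$ is an independent centred Gaussian vector with covariances $2^{-|i-j|}$.

The eigenvalues of this covariance matrix are at most $3$, so $\mathsf E\exp(|V|^2/12)\le2^{m/2}$. Fix $\beta\in(0,1)$. If $|V|^2<\beta m/\omega$, then $\omega V_j\le\sqrt\omega$ on at least $(1-\beta)m$ blocks. Conditioning on $V$ gives
$$P\{\min G_n\ge t_n\}\le2^{m/2}e^{-\beta m/(12\omega)}+\big(\Pi(L,-2\sqrt\omega)+o(1)\big)^{(1-\beta)m}.\tag{12}$$

For a suitable constant $C'$, the function $g(\tau)=C'\sqrt\omega\int_0^Lr(\tau-\tau')\,d\tau'$ is at least $2\sqrt\omega$ on $[0,L]$. Its squared Cameron–Martin norm is $O(\omega L)$, because $r$ is integrable. The Cameron–Martin formula and Hölder's inequality yield
$$\Pi(L,-2\sqrt\omega)\le\Pi(L,0)^{1-\beta}\exp(C\omega L/\beta).$$
Since $\omega L\to0$, it remains to let $n\to\infty$, then $L\to\infty$, then $\beta\to0$ in (12). □

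Next we separate the largest observations from the rest. Let $n\to\infty$ be a real parameter with $n\le N^{2\gamma^*}$. Fix $\varepsilon>0$ and put $\varepsilon_1=2\varepsilon/\kappa$. We take $\varepsilon$ so small that $3\varepsilon<\kappa$ and $2\gamma^*(1+\varepsilon_1)<1$. An event is called *overwhelming* if its complement has probability $O(n^{-K})$ for every $K$. Set
$$M=N^{1/\nu}n^\varepsilon,\qquad I=\{i:|\xi^i|>M\},\qquad B=\sum_{i\in I}|\xi^i|.$$
By (6), $\mathsf EB\le CM$ and $P\{I=\emptyset\}\to1$.

Let $\tilde\xi^i=\xi^i$ for $i\notin I$. For $i\in I$, let $\tilde\xi^i$ be a fresh draw from the law of $\xi$ conditioned on $|\xi|\le M$. The $\tilde\xi^i$ are independent with this conditional law, which also satisfies (6). They are independent of $I$ and of $(\xi^i)_{i\in I}$.

Let $S(x,u)$ and $S_0(x)$ be the centred sums of $h(x,u,\tilde\xi^i)$ and of $g_0(x,\tilde\xi^i)$. By (6), the conditioning changes each expectation by $O(M^{1-\nu})=O(M/N)$. Thus, uniformly in $x$ and $u$,
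$$ND_N(x,u)=ND(x,u)+S(x,u)+\sum_{i\in I}h(x,u,\xi^i)+O\big(M(1+|I|)\big),\tag{13}$$
$$Nf_N(x)=Nf(x)+S_0(x)+O(M+B).\tag{14}$$
The last two terms of (13) together are $O(M+B)$.

With each level $u$ we associate
$$k=Nv^{-\nu},\qquad\sigma=v\sqrt k=N^{1/\nu}k^\kappa .$$
The constraints of (3) are those with $k\ge k_0:=N|a|^{-\nu}$. We shall use repeatedly that
$$Nv^{1-\nu}=\sigma\sqrt k,\qquad v^{-\rho}\sqrt k=\big(k/N^{2\gamma^*}\big)^{1/2+\rho/\nu},\tag{15}$$
and that $M/\sigma\le n^{-\varepsilon}$ for $k\ge n^{\varepsilon_1}$.

**Lemma 2.** *There is an overwhelming event $\Omega_0$, determined by the $\tilde\xi^i$, on which the following hold for all $x\in X$:*

1. $|S(x,u)|\le C(\sigma+M)\log^2\max(k,n)$ *for* $u\in\mathbb R$;
2. $|S(x,u)-S(x^*,u')|\le C\big((|x-x^*|+|u-u'|/u)\sigma+M\big)\log^2\max(k,n)$ *for* $u\ge2$ *and* $u/2\le u'\le2u$;
3. $|S_0(x)|\le C\sqrt N\log^2N$.

*Proof.* It suffices to consider $|u|\le2R_0M$. Divide this range into the block $u\le2$ and dyadic blocks $[2^j,2^{j+1}]$. In a given block, let $K$ be the larger of $n$ and the largest value of $k$.

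By (6) and the binomial tail bound, with probability at least $1-e^{-K}$ at most $CK$ observations satisfy $R_0|\tilde\xi^i|>2^{j-1}$. In the first block we count all $N=K$ observations. By (5), moving $x$ by $1/K$ and moving $u$ or $u'$ by $M/K$ within their ranges then changes $S$ by $O(M)$. So it is enough to check a net of $CK^{s+2}$ triples $(x,u,u')$.

The summands are bounded by $CM$. By (5) and (6), the standard deviation of the sum is at most $C\sigma$ in assertion 1, and at most $C(|x-x^*|+|u-u'|/u)\sigma$ in assertion 2. Passing to the net increases the latter bound by $O(M)$. By Bernstein's inequality, each estimate fails at a given net point with probability at most $2\exp(-c\log^2K)$.

There are $O(\log n)$ blocks with $K=n$, and $K$ grows geometrically along the others. The union bound proves assertions 1 and 2. Assertion 3 follows in the same way from a net of mesh $1/N$, since $M\le\sqrt N$. □

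By (14),
$$\sup_X|f_N-f|\le CN^{-1/2}\log^2N\quad\text{on }\Omega_0\cap\{B\le N^{1/\nu}n^\kappa\}.\tag{16}$$
Define $Z_N(\tau)=S(x^*,u)/\sigma$, where $u\ge1$ is the level with $k=e^\tau$.

**Lemma 3.** *Let $\varepsilon_1\le\alpha<\alpha'\le1+\varepsilon_1$, and let $t_n\to0$. Then*
$$P\{Z_N(\tau)\ge t_n\text{ for all }\tau\in[\alpha\log n,\alpha'\log n]\}=n^{-\theta(\alpha'-\alpha)+o(1)}.$$

*Proof.* Let $G$ be the centred Gaussian process on this interval with covariance
$$K(\tau,\tau')=(uu')^{\nu/2-1}\,\mathsf E\big[h(x^*,u,\tilde\xi^1)h(x^*,u',\tilde\xi^1)\big].$$
The two factors in the expectation have the same sign, so $K\ge0$. For $u\ge u'$, (6) bounds the expectation by $Cu^{2-\nu}$. Hence $K\le Ce^{-\kappa|\tau-\tau'|}$. Relations (5) and (6) give $\mathsf E(G(\tau)-G(\tau'))^2\le C(\tau-\tau')^2$.

On the interval, $u\to\infty$ and $M/u\to\infty$ uniformly. Assumption A.1 and (9), with uniform integrability supplied by (6), show that
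$$K(\tau,\tau')-\tfrac{2J}{\nu-2}\,r(\tau-\tau')\to0$$
uniformly for bounded $|\tau-\tau'|$. By Lemma 1, the assertion holds for $G$ and every barrier tending to zero.

Take a grid of mesh $(\log n)^{-3}$. It has $d=O(\log^4n)$ points. On $\Omega_0$, the oscillation of $Z_N$ between neighbouring points is $O(1/\log n)$ by Lemma 2. The same holds for $G$ on an overwhelming event, by the increment bound and Gaussian concentration.

On the grid, $Z_N$ is a sum of independent centred vectors with norms at most $C\sqrt d\,n^{-\varepsilon}$. Proposition 2, with $t=1/\log n$, replaces it by a Gaussian vector $G'$ with the same covariance. The error in probability is smaller than every power of $1/n$.

Finally, $K(\tau,\tau')$ exceeds the covariance of $G'$ by $m(\tau)m(\tau')$, where
$$m(\tau)=u^{\nu/2-1}\mathsf Eh(x^*,u,\tilde\xi^1)=O(\sqrt{k/N})=O(n^{-c}).$$
So on the grid $G$ has the law of $G'+m\,\Gamma$, with $\Gamma$ an independent standard normal variable. The term $m\Gamma$ is at most $1/\log n$ in absolute value on an overwhelming event. Each replacement moves the barrier by $o(1)$, and the assertion follows. □

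The next observation holds for every $\nu>1$. Since $\chi(x^*)=\chi(y)$, Assumption A.4 implies that the cone $\{z:-y^\top z>(-x^{*\top}z)^+\}$ has positive $\Lambda$-measure. Hence, for small $c_1>0$, so does the open set
$$A=\{z:1<|z|<2,\ -y^\top z>(-x^{*\top}z)^++3c_1\}.$$
If $x$ is close to $x^*$ and $z\in RA$ with $R>0$, then
$$h(x,u,z)\ge0\ \text{ for all }u,\qquad h(x,u,z)\ge c_1R\ \text{ for }u\le c_1R.\tag{17}$$

**Lemma 4.** *Let $\log\max(1,k_0)/\log n\to\lambda\in[0,\infty]$, and let $\varepsilon$ be sufficiently small. Suppose that, for some $c>0$, the points $x_N\in X$ satisfy $|x_N-x^*|\le n^{-c}$ and, for all $u\le|a|$,*
$$\frac{ND(x_N,u)}\sigma\ge\begin{cases}k^c,&k\ge n^{1+\varepsilon_1},\\-n^{-c},&k<n^{1+\varepsilon_1}.\end{cases}$$
*Then the event $\Omega_0\cap\{B\le N^{1/\nu}n^\kappa\}\cap\{x_N\in X_{F^N}(a)\}$ has probability at least*
$$n^{-\theta(1-\lambda)^+-(4+3\nu)\varepsilon+o(1)}.$$
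*If $\lambda>1$, its probability tends to one.*

*Proof.* Work on $\Omega_0\cap\{I=\emptyset\}$ first. By (13) and Lemma 2, all constraints with $k\ge n^{1+\varepsilon_1}$ hold, because $k^c$ dominates $\log^2k$. This settles the case $\lambda>1$.

For $\lambda\le1$, put $\alpha=\max(\varepsilon_1,\lambda-\varepsilon_1)$. Require also that $Z_N\ge1/\log n$ for $n^\alpha\le k\le n^{1+\varepsilon_1}$. At the constrained levels in this range,
$$ND_N(x_N,u)/\sigma\ge1/\log n-C(n^{-c}+n^{-\varepsilon})\log^2n>0.$$
By Lemma 3 and (11), the requirement has probability at least $n^{-\theta(1-\lambda)-4\varepsilon+o(1)}$. It is independent of $I$. If $\lambda>0$ and $2\varepsilon_1\le\lambda$, no other constraints remain.

If $\lambda=0$, we replace $\{I=\emptyset\}$ by the event that $I=\{i\}$ for some $i$ and $\xi^i\in RA$, where $R=N^{1/\nu}n^{3\varepsilon}$. By A.1 this event has probability at least $cn^{-3\nu\varepsilon}$. It is independent of the $\tilde\xi^j$, and on it $B\le2R\le N^{1/\nu}n^\kappa$. By (17), the constraints already checked still hold.

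Consider the remaining levels, $k<n^{\varepsilon_1}$. If $u>R_0M$, only the $i$th observation contributes to $D_N$, and its contribution is nonnegative. If $u\le R_0M$, it contributes at least $c_1R$ to (13). The other terms of (13) are at least $-CN^{1/\nu}n^{2\varepsilon}\log^2n$, which is $o(R)$ in absolute value. So these constraints hold as well. □

## 3. Empirical Estimates

### 3.1. Finite Variance

**Theorem 1.** *Let A.1–A.4 hold with $\nu>2$, and fix $\gamma\in(0,\gamma^*)$ and $\eta>0$. As $\delta\to0$,*
$$P\{|\varphi_N(a)-\varphi|\le\delta\}=\min\big\{1,\ \delta^2\max(1,N|a|^{-\nu})\big\}^{\theta}\,\delta^{o(1)},\tag{18}$$
*uniformly in $N\ge\delta^{-1/\gamma}$ and in $a\in[-\infty,-1]$ with $|a|^{-\rho}\le\delta^{1+\eta}$. The same formula holds for $P\{\varphi_N(a)\le\varphi+\delta\}$. If in addition $N|a|^{-\nu}\ge\delta^{-2-\eta}$, both probabilities tend to one.*

*In particular, (4) holds uniformly in $N\ge\delta^{-1/\gamma}$.*

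*Proof.* Put $n=\delta^{-2}$. It suffices to treat admissible sequences $(\delta,N,a)$ along which
$$\log\max(1,k_0)/\log n\to\lambda\in[0,\infty].$$
The right side of (18) is then $n^{-\theta(1-\lambda)^++o(1)}$. Decreasing $\eta$ if necessary, we may assume that $n^{1+\eta}\le N^{2\gamma^*}$.

*Step 1. Localization.* Work on $\Omega_0\cap\{B\le N^{1/\nu}n^\kappa\}$, and let $x\in X_{F^N}(a)$. Put $k_1=\max(k_0,n^{1+\eta})$. For $k\ge k_1$, relations (13), (15) and Lemma 2 give
$$D(x,u)\ge-Cv^{1-\nu}k^{-1/2}\log^2k\ge-o(\delta)v^{1-\nu}.$$
For $k\le k_1$ we have $v^{-\rho}\le\delta^{1+\eta}$, by (15) and the condition on $a$. Thus (7), at the level $k_1$, gives $e(x)\ge-o(\delta)$. Applying (7) again for $k<k_1$, we obtain
$$D(x,u)\ge-o(\delta)v^{1-\nu}\qquad\text{for all }u\in\mathbb R.$$

By A.3 and concavity, a convex combination $x'$ of $x$ and $x^\circ$, with weight $o(\delta)$ on $x^\circ$, belongs to $X_F$. The bound in (16) is also $o(\delta)$. Consequently,
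$$\varphi_N(a)\ge\varphi-o(\delta).\tag{19}$$
If moreover $f_N(x)\le\varphi+\delta$, then $f(x')\le\varphi+2\delta$. Assumption A.4 then yields
$$|x-x^*|\le C\delta^{1/p},\qquad e(x)\le C\delta.\tag{20}$$

*Step 2. Upper bound for $P\{\varphi_N(a)\le\varphi+\delta\}$.* We may assume that $\lambda<1$ and $\lambda+2\varepsilon_1<1$. Large observations can help to satisfy the constraints, so we split according to the size of $B$.

Put $b_j=Mn^{2(j-1)\varepsilon}$, and let $j^*$ be the largest integer with $j^*\varepsilon_1<1-\varepsilon_1$. Let $E_1=\{B\le b_1\}$ and $E_j=\{b_{j-1}<B\le b_j\}$ for $2\le j\le j^*$. Markov's inequality gives
$$P\{B>b_{j^*}\}\le Cn^{-\kappa+6\varepsilon},\qquad P(E_j)\le Cn^{-\kappa j\varepsilon_1+4\varepsilon}.\tag{21}$$

Suppose that $\Omega_0\cap E_j$ occurs and $\varphi_N(a)\le\varphi+\delta$. Since $b_j\le N^{1/\nu}n^\kappa$, a solution $x$ of (3) satisfies (20). Consider the levels
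$$n^{\alpha_j}\le k\le n^{1-\varepsilon_1},\qquad\alpha_j=\max(j\varepsilon_1,\lambda+\varepsilon_1).$$
All of them are constrained. At these levels, (7), (15), (20) and Lemma 2 give
$$\frac{ND(x,u)}\sigma\le Cn^{-\varepsilon_1/2},\qquad\frac{M+B}\sigma\le2n^{-\varepsilon},\qquad\frac{|S(x,u)-S(x^*,u)|}\sigma\le C(\delta^{1/p}+n^{-\varepsilon})\log^2n.$$
Since $D_N(x,u)\ge0$, relation (13) forces $Z_N\ge-1/\log n$ throughout this range.

The last event no longer involves $x$, and it is independent of $E_j$. By Lemma 3, (11) and (21), its intersection with $E_j$ has probability at most
$$n^{-\kappa j\varepsilon_1+4\varepsilon-\theta(1-\varepsilon_1-\alpha_j)+o(1)}\le n^{-\theta(1-\lambda)+8\varepsilon+o(1)}.$$
By (11), the event $\{B>b_{j^*}\}$ satisfies the same bound. Summing over the finitely many $j$ and letting $\varepsilon\to0$ gives the upper bound.

*Step 3. Lower bound for $P\{|\varphi_N(a)-\varphi|\le\delta\}$.* Let $x_N=x^*+c_2\delta(x^\circ-x^*)$, with $c_2>0$ so small that $f(x_N)\le\varphi+\delta/2$. Concavity, A.3 and (15) give
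$$ND(x_N,u)/\sigma\ge c_0c_2\sqrt{k/n}\qquad\text{for all }u.$$
So Lemma 4 applies. On its event, (16) gives $\varphi_N(a)\le\varphi+\delta$, and (19) gives $\varphi_N(a)\ge\varphi-\delta$. Letting $\varepsilon\to0$ proves the lower bound.

If $k_0\ge\delta^{-2-\eta}$, then $\lambda>1$ and the probability tends to one by Lemma 4. □

**Remark.** Theorem 1 gives $P\{|\varphi_N-\varphi|\le N^{-\gamma}\}=N^{-2\theta\gamma+o(1)}$ for $0<\gamma<\gamma^*$. We show in Theorem 3 that $\theta>0$. Hence $\varphi_N$ is inconsistent, however large the finite index $\nu>2$ is.

### 3.2. Infinite Variance

The power law of Theorem 1 does not extend to $\nu<2$. In that range a single observation is comparable with the noise of the whole sample.

**Theorem 2.** *Let A.1–A.4 hold with $1<\nu<2$, and let $0<\gamma<1-1/\nu$. Then*
$$\liminf_{N\to\infty}P\{x^*\in X_{F^N}(-\infty)\ \text{ and }\ \varphi_N\le\varphi+N^{-\gamma}\}>0.$$

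*Proof.* Use the construction of Section 2 with $M=N^{1/\nu}$. Relations (13), (14) and (17) remain valid. Write $(\ell-u)^+=\int_u^\infty\mathbf 1\{\ell>t\}\,dt$, and bound each centred count by its standard deviation. This gives
$$\mathsf E\sup_u|S(x^*,u)|\le C\int_{-R_0M}^{R_0M}\big(N\min(1,|t|^{-\nu})\big)^{1/2}dt\le CM.$$
Also $\mathsf ES_0(x^*)^2\le CNM^{2-\nu}=CM^2$. So, with probability at least $1/2$, both $\sup_u|S(x^*,u)|$ and $|S_0(x^*)|$ are at most $C'M$.

Let $R=KM$ with $K$ a large constant. The event that $I=\{i\}$ for some $i$ and $\xi^i\in RA$ is independent of the preceding one. Its probability is bounded away from zero.

On the intersection, (13) and (17) give $ND_N(x^*,u)\ge(c_1K-C)M\ge0$ for $u\le R_0M$. For larger $u$, only the nonnegative term $h(x^*,u,\xi^i)$ remains. Thus $x^*$ is empirically feasible, and (14) gives $\varphi_N\le\varphi+O(N^{1/\nu-1})$. □

## 4. Analysis of Second Order Stochastic Dominance Constraints

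### 4.1. Crossing

The exponent $\theta$ measures how unlikely it is that the two empirical curves avoid crossing in the tail. It depends on the joint law of the extreme losses through $W$. The following bounds do not.

Let $\theta_0(\nu)$ be the persistence exponent of the correlation function
$$r_0(\tau)=\tfrac\nu2e^{-\kappa|\tau|}-\big(\tfrac\nu2-1\big)e^{-|\tau|/2}.$$

**Theorem 3.** *Let A.1–A.4 hold with $\nu>2$. Then*
$$\frac{\kappa}{2\sqrt3}\le\theta_0(\nu)\le\theta\le\kappa,\qquad\theta_0(3)=\frac1{12}.$$
*If $\Lambda\{x^{*\top}z<0,\ y^\top z<0\}=0$, that is, if the two losses are asymptotically independent, then $\theta=\theta_0(\nu)$.*

*Proof.* The upper bound is (11). Since $q$ is nonincreasing, $W$ is stochastically smaller than a variable $W_0$ with $P\{W_0>w\}=w^{1-\nu}$ for $w\ge1$. Substituting $W_0$ in (8) gives $r_0$. Hence $r\le r_0$, and $\theta\ge\theta_0(\nu)$ by Proposition 1. Under asymptotic independence $q$ is constant, so $r=r_0$.

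For $\alpha,\beta>0$, let $r_{\alpha,\beta}(\tau)$ be the probability that the sum of two independent exponential variables with rates $\alpha$ and $\beta$ exceeds $|\tau|$. For $\alpha\ne\beta$,
$$r_{\alpha,\beta}(\tau)=\frac{\beta e^{-\alpha|\tau|}-\alpha e^{-\beta|\tau|}}{\beta-\alpha}.$$
This is a correlation function, with spectral density proportional to $(\alpha^2+w^2)^{-1}(\beta^2+w^2)^{-1}$. Its persistence exponent $\Theta(\alpha,\beta)$ is homogeneous of degree one. By Proposition 1, it is nondecreasing in each argument.

We have $r_0=r_{\kappa,1/2}$. Moreover, $r_{1/2,3/2}$ is the correlation of normalized integrated Brownian motion in logarithmic time, whose exponent is $1/4$; see [14] and [2]. Therefore $\theta_0(3)=\Theta(1/6,1/2)=1/12$.

On $\tau\ge0$, the function $r_{\alpha,\beta}$ solves $r''+(\alpha+\beta)r'+\alpha\beta r=0$ with $r(0)=1$ and $r'(0)=0$. Take $\alpha=\kappa/\sqrt3$ and $\beta=\sqrt3\kappa$. The difference $\Delta=r_{\alpha,\beta}-r_{\kappa,\kappa}$ has zero initial data and satisfies
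$$\Delta''+(\alpha+\beta)\Delta'+\alpha\beta\Delta=-(\alpha+\beta-2\kappa)r'_{\kappa,\kappa}\ge0.$$
The Green function $(e^{-\alpha\tau}-e^{-\beta\tau})/(\beta-\alpha)$ is nonnegative, so $\Delta\ge0$. Consequently,
$$\theta_0(\nu)\ge\Theta(\kappa,\kappa)\ge\Theta(\kappa/\sqrt3,\sqrt3\kappa)=\kappa/(2\sqrt3).\qquad\square$$

### 4.2. Approximation

We now turn to the choice of the cut-off, raised in [10, Section 4.1]. We also find the probability that the unrelaxed estimate is a lower bound for $\varphi$.

**Theorem 4.** *Let A.1–A.5 hold with $\nu>2$, and put $\zeta^*=1/(\nu+2\rho)$.*

1. $P\{\varphi_N\le\varphi\}=N^{-2\theta\gamma^*+o(1)}$.
2. *If $0<\zeta<1/\nu$ and $\zeta\ne\zeta^*$, then, in probability,*
$$\frac{\log|\varphi_N(-N^\zeta)-\varphi|}{\log N}\longrightarrow-\min\Big\{\frac{1-\nu\zeta}2,\ \rho\zeta\Big\}>-\gamma^*.$$
3. *For every $\gamma<\gamma^*$, $P\{|\varphi_N(-N^{\zeta^*})-\varphi|\le N^{-\gamma}\}\to1$.*

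*Proof.* Put $n=N^{2\gamma^*}$ and $x_t=x^*+t(x^+-x^*)$. For $0\le t\le1/2$, convexity of $f$, concavity of $D$, A.5, (7) and (15) give
$$f(x_t)\le\varphi-ct,\qquad\frac{ND(x_t,u)}\sigma\ge\sqrt k\,(cv^{-\rho}-Ct),\qquad v^{-\rho}\sqrt k=(k/n)^{1/2+\rho/\nu}.\tag{22}$$

For the upper bound in assertion 1, apply Theorem 1 with $\delta=N^{-\gamma}$ and let $\gamma\uparrow\gamma^*$.

For the lower bound, take $t=N^{-\gamma'}$ with $\gamma^*<\gamma'<1/2$. For $k\ge n$ we have $v^{-\rho}\ge N^{-\gamma^*}\gg t$. For $k<n^{1+\varepsilon_1}$ and small $\varepsilon$ we have $t\sqrt k\le n^{-c}$. So (22) verifies the hypotheses of Lemma 4 with $\lambda=0$. On its event, (16) and (22) give $\varphi_N<\varphi$. Now let $\varepsilon\to0$.

Next let $a=-N^\zeta$. Then $k_0=N^{1-\nu\zeta}$ and $|a|^{-\rho}=N^{-\rho\zeta}$. Denote the minimum in assertion 2 by $m$. We have $m\le\gamma^*$, with equality only for $\zeta=\zeta^*$. For $0<\gamma<m$, Theorem 1 shows that the error is at most $N^{-\gamma}$ with probability tending to one. This proves assertion 3 and one half of assertion 2.

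If $\zeta>\zeta^*$, then $m=(1-\nu\zeta)/2<\gamma^*<\rho\zeta$. For $m<\gamma<\gamma^*$, the probability (18) with $\delta=N^{-\gamma}$ is $N^{-2\theta(\gamma-m)+o(1)}$. It tends to zero by Theorem 3.

If $\zeta<\zeta^*$, then $m=\rho\zeta$ and $k_0=n^\lambda$ with $\lambda>1$. Take $t=c_3N^{-m}$ with $c_3>0$ small. By (22), $ND(x_t,u)/\sigma\ge c(k/n)^{1/2}$ for all $k\ge k_0$. Lemma 4 and (16) show that $\varphi_N(a)\le\varphi-cN^{-m}$ with probability tending to one. □

Thus $a=-N^{1/(\nu+2\rho)}$ is the best cut-off among these powers of $N$. The exponent $\gamma^*$ is the familiar bias–variance exponent of tail estimation [7].

### 4.3. Portfolio Selection

Let $g_0(x,z)=-x^\top z$, and let $\xi$ have mean $\mu$. We consider two models.

- $\xi$ is multivariate Student with $\nu>2$ degrees of freedom and positive definite dispersion matrix $\Sigma$. Put $\|x\|=(x^\top\Sigma x)^{1/2}$.
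- The components of $\xi$ are independent stable variables, symmetric about their means, with index $\nu\in(1,2)$ and scales $\sigma_i>0$. Put $\|x\|=(\sum_i|\sigma_ix_i|^\nu)^{1/\nu}$.

**Corollary.** *In either model, suppose that some $x^\circ\in X$ has $\mu^\top x^\circ>\mu^\top y$ and $\|x^\circ\|<\|y\|$. Suppose also that every maximizer of $\mu^\top x$ on $X$ has $\|x\|>\|y\|$. Then A.1–A.5 hold with $\rho=1$. In particular, Theorem 2 applies in the stable model. In the Student model, (4) holds with $\gamma^*=1/(\nu+2)$, and*
$$P\{\varphi_N\le\varphi\}=N^{-2\theta/(\nu+2)+o(1)}.$$

*Proof.* Both vectors are regularly varying, and $x^\top\xi$ has the law of $\mu^\top x+\|x\|U$ for a fixed symmetric variable $U$. We have $\mathsf E(U-t)^+=Kt^{1-\nu}(1+O(1/t))$ for some $K>0$; see [17] for the stable case. Hence A.1 holds with $\rho=1$ and $\chi(x)=K\|x\|^\nu$. Assumption A.2 is clear.

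Jensen's inequality and the limits $u\to\pm\infty$ give
$$X_F=\{x\in X:\mu^\top x\ge\mu^\top y,\ \|x\|\le\|y\|\}.$$
The function $v^{\nu-1}D(x^\circ,u)$ is continuous and positive, with positive limits at $\pm\infty$. This is A.3.

The function $Q(x)=\|x\|^{\min(\nu,2)}$ is strongly convex on $X$. Let $x^*$ minimize $f$ on $X$ subject to $Q(x)\le Q(y)$. Then $\mu^\top x^*>\mu^\top y$, so $x^*$ solves (1). Slater's condition gives a Lagrange multiplier $m$, which is positive by the hypothesis on the maximizers. Therefore $Q(x^*)=Q(y)$ and
$$f(x)-\varphi\ge c|x-x^*|^2+m\big(Q(y)-Q(x)\big),\qquad x\in X.$$
On $X_F$ we have $e(x)\le C(Q(y)-Q(x))$. The measure $\Lambda$ has a positive density in the Student model and charges every coordinate half-axis in the stable model. Since $x^*\ne y$, Assumption A.4 follows.

Finally,
$$D(x^*,u)=\int_{\mu^\top y}^{\mu^\top x^*}P\{\|y\|U>u+t\}\,dt\ge cv^{-\nu},$$
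and any maximizer of $\mu^\top x$ on $X$ serves as $x^+$. This is A.5. □

The same verification applies to the deterministic objective $-\mu^\top x$. With this objective the Student model satisfies all hypotheses of [10, Theorems 5 and 6] except their hypothesis 2. So the conclusions of those theorems fail when that hypothesis is removed.

**Example.** Let $\xi_1-1$ and $\xi_2$ be independent Student variables with three degrees of freedom. Take $X=\{(t,0):0\le t\le2\}$, $y=(0,1)$ and $g_0(x,z)=-x^\top z$. Then $X_F=\{(t,0):0\le t\le1\}$. As above, A.1–A.5 hold with $x^*=(1,0)$, $x^\circ=(1/2,0)$, $x^+=(2,0)$ and $\rho=p=1$. The two losses are independent, so $\theta=1/12$. Hence
$$P\{|\varphi_N-\varphi|\le\delta\}=\delta^{1/6+o(1)}\quad\text{uniformly in }N\ge\delta^{-6},\qquad P\{\varphi_N\le\varphi\}=N^{-1/30+o(1)}.$$
The best power-law cut-off is $a=-N^{1/5}$.

## 5. Conclusion

Under A.1–A.4 with $\nu>2$, the probability of an accurate empirical optimal value follows a power law in the accuracy. Its exponent does not depend on the sample size, once the sample is large enough. The quantity $1/2-1/\nu$ determines this exponent up to a factor $2\sqrt3$. Cutting off the constraints restores convergence, and under A.5 the best power-law cut-off is explicit. For $1<\nu<2$ the optimal portfolio stays empirically feasible with probability bounded away from zero.

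The results identify exponents and not constant factors. They concern outcomes that are linear in the decision, and they do not cover $\nu=2$. In general $\theta$ is given by (8) and (10) rather than in closed form.
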